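# Robustness Against the Linux-Kernel Memory Model with RCU Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concurrent program is *robust* against a weak memory model if all its executions under that model are also possible under Sequential Consistency (SC). Conrado, Spengler, Atig and Pavlogiannis recently proved that robustness is in PSPACE for every prefix-closed model definable in Kleene Algebra with Tests (KAT). They left open the Linux-kernel memory model (LKMM).

We prove that robustness against LKMM is undecidable, already for finite-state programs with seven threads and eight locations that use only relaxed accesses and read-copy-update (RCU). The result persists when load buffering is forbidden, which makes the model prefix-closed. Its source is the RCU axiom, which compares the numbers of grace periods and critical sections along a cycle.

We complement this with an upper bound for the core of LKMM: marked accesses to fixed addresses, fences, compare-and-swap and RCU, with hardware-style control dependencies. There, robustness is PSPACE-complete if no grace period is requested in a loop, or if at most one thread enters critical sections in a loop. This covers all RCU-free programs of that core.

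## 1 Introduction

Programmers usually reason about concurrent code by interleaving its threads, that is, under Sequential Consistency. Processors and compilers offer less, and *memory models* describe what they do offer. A program is *robust* against a model when the difference is invisible, so that each of its executions could have arisen from an interleaving [4]. Robustness lets one verify a program under SC and run it on a weaker platform.

Robustness has also been unusually well behaved algorithmically. For finite-state programs it is in PSPACE against TSO [5], POWER [6], Release/Acquire [7] and a C11-style model [8]. Conrado, Spengler, Atig and Pavlogiannis [1] explained most of these results at once: robustness is in PSPACE for every prefix-closed, KAT-definable model. They also found an undecidable case, the Relaxed model, where two threads can justify each other's writes out of thin air. This suggests that robustness is decidable for any realistic model that excludes such behavior.

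The Linux-kernel memory model [2, 3] is a natural test of this expectation, and it is named as an open case in [1]. It tracks dependencies, allows load buffering, and nests an intersection and a difference inside other operators. It also specifies *read-copy-update* (RCU), in which an updater waits for a *grace period* that outlasts all ongoing read-side *critical sections*. *Can robustness be decided for Linux-kernel code?*

**Our contributions.** We answer this question negatively. We use the programming language of [1], with the annotations and fences of the kernel. Our main result is the following.

**Theorem 1.1.** *Robustness against LKMM is undecidable, already for finite-state programs with seven threads, eight locations and twelve values that use only relaxed reads, relaxed writes and RCU, and in which only two threads have critical sections. The same holds for the prefix-closed model LKMM⁺, which additionally forbids load buffering and is multi-copy atomic.*

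Thus the definability hypothesis of [1] cannot simply be dropped, and ruling out thin-air behavior does not restore decidability. To our knowledge, this is the first undecidability result for execution-graph robustness against a prefix-closed model.

The proof reads the RCU axiom as a timing constraint: a grace period takes at least one unit of time, and a critical section takes less. Threads that wait for grace periods are then clocks, and two threads with overlapping critical sections impose a deadline. We store counters as differences between clocks, and arrange that a false zero test wastes time. A single stale read is allowed exactly when the deadline is met. The main difficulty is to keep all other executions sequential, including those in which the simulation breaks down.

Our second result shows that the other features of the core model are harmless, and that two reader threads are needed.

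**Theorem 1.2.** *Consider programs with marked accesses to fixed addresses, fences, compare-and-swap and RCU, where control dependencies extend to all later events (Section 2). Robustness against LKMM is PSPACE-complete for the programs in which no grace period is requested in a loop, or at most one thread enters a critical section in a loop.*

LKMM is not prefix-closed, so a witness cannot be shrunk just by deleting its last event. We show that a suitable last write can be deleted once its readers are redirected to older writes. This yields witnesses of small pathwidth. We then eliminate the intersection and the difference, and show that, for these programs, the RCU axiom needs only polynomially bounded counters. The automata of [1] complete the argument. Proofs of all lemmas are in the appendix.

## 2 Preliminaries

This section defines programs, their execution graphs, LKMM and robustness.

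### 2.1 Programs and Execution Graphs

**General notation.** For a relation R, we write R?, R⁺, R\* and R⁻¹ for its reflexive, transitive and reflexive-transitive closures and its inverse. Composition is written R;R′, and [S] is the identity on a set S.

**Programs.** A program has finite sets of threads Tid, locations Loc, values Val and thread-local registers. As in [1], a thread is a sequence of instructions

```
v := exp  |  v := NDet(Val')  |  if exp goto n
x := exp  |  v := x  |  v := CAS(x, exp, exp)  |  fence
```

where v is a register, x is a location, and expressions range over registers and values. The first three instructions are *local*.

Reads are relaxed or acquire, writes are relaxed or release, and a CAS is relaxed, acquire or release. Relaxed accesses correspond to `READ_ONCE` and `WRITE_ONCE`. A fence is one of rmb, wmb, mb, sync, lock and unlock. The last three stand for `synchronize_rcu`, `rcu_read_lock` and `rcu_read_unlock`. In each thread, lock and unlock alternate, starting with lock.

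**Execution graphs.** An *execution* of a program contains the events emitted by a finite run of each thread, which need not terminate. It also contains an initial write of 0 to each location, belonging to no thread. A successful CAS emits a read and a write, related by rmw. A failed CAS emits a relaxed read. R, W and M denote the reads, the writes and their union, the *accesses*. An execution carries the following relations.

- The *program order* po totally orders the events of each thread. Its restriction to pairs of accesses on one location is poloc.
- *Reads-from* rf gives each read a *source*, which is a write with the same location and value.
- The *modification order* mo totally orders the writes on each location, with the initial write first.
- data relates a read to a write if its result flows, through registers, into the written expression.
- ctrl relates a read to every event that follows a test into which its result flows. The tests are the conditions of branches and the comparison inside each CAS.

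This treatment of ctrl follows hardware models and IMM [10]. The kernel's own tools use a smaller relation. Theorem 1.1 holds for every subrelation of ctrl, whereas Theorem 1.2 uses the definition above.

We let fr = rf⁻¹;mo, ow = mo ∪ fr and com = rf ∪ ow. The relation int holds between events of the same thread. The suffixes i and e select the part of a relation inside and outside int, as in rfi and owe.

**Sections.** A *section* consists of a lock and the next unlock of its thread, and crit relates the two. If a thread stops inside a section, we close it with a *virtual* unlock. Virtual unlocks are ignored when we count events or speak of the last event of a thread.

### 2.2 The Linux-Kernel Memory Model

**Derived relations.** The following is the model of [2, 3], in its current form, restricted to our primitives.

```
sf   = [M]; po; [mb ∪ sync]; po; [M]
rel  = [M]; po; [release writes]        acq = [acquire reads]; po; [M]
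rr   = [R]; po; [rmb]; po; [R]          ww  = [W]; po; [wmb]; po; [W]
ppo  = data ∪ ctrl;[W] ∪ data;rfi ∪ owi ∪ sf ∪ rel ∪ acq ∪ rr ∪ ww
cf   = (rfe?; (sf ∪ rel) ∪ ww); (rf; rmw)*
vis  = cf*; rfe?
prop = owe?; vis
hb   = ppo ∪ rfe ∪ ((prop \ id) ∩ int)
link = po?; (hb ∪ prop;sf)*; prop; po
```

**RCU cycles.** An *item* is a sync or a section. A sync is its own *entry* and *exit*. The entry of a section is its unlock and its exit is its lock, so sections are traversed backwards.

Given a relation L, an *RCU cycle over L* is a non-empty cyclic sequence of items in which L relates the exit of each item to the entry of the next. It is *heavy* if it has at least as many syncs as sections.

**Consistency.** An execution is *LKMM-consistent*, or just *consistent*, if it satisfies four axioms.

- (coherence) poloc ∪ com is acyclic.
- (atomicity) rmw ∩ (fre;moe) is empty.
- (order) hb ∪ prop;sf is acyclic.
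- (rcu) There is no heavy RCU cycle over link.

Axiom (order) combines the kernel's happens-before and propagation axioms. The model LKMM⁺ also requires po ∪ rf and ppo ∪ com to be acyclic. It is prefix-closed, since a (po ∪ rf)-maximal instruction can be deleted without violating any axiom.

### 2.3 Robustness

An execution is *SC-consistent* if it satisfies (atomicity) and po ∪ com is acyclic. With RCU, the interleaving semantics should also make each grace period wait for the ongoing sections. So, split every sync into a *start* followed by a *finish*. An SC-consistent execution is *sequential* if po ∪ com extends to a total order in which no sync both starts and finishes inside one section.

A program is *robust* against LKMM if all its consistent executions are sequential. A consistent execution that is not sequential is a *witness*. One may instead compare against plain SC-consistency, treating RCU primitives as no-ops. Both theorems hold for either definition.

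**Timings.** Let τ map events to real numbers. Put τ⁺(a) = τ(a) + 1 if a is a sync, and τ⁺(a) = τ(a) otherwise. We say that τ *respects* a relation if τ⁺(a) ≤ τ(b) for each of its edges (a, b). The *duration* of a section is the time of its unlock minus the time of its lock.

The next lemma is an interleaving analogue of the equivalence, proved in [2], between (rcu) and the fundamental law of RCU.

**Lemma 2.1.** *For an SC-consistent execution, the following are equivalent.*

1. *It is sequential.*
2. *It has no heavy RCU cycle over (po ∪ com)⁺.*
3. *Some τ respects po ∪ com and gives every section a duration below 1.*

Since link ⊆ (po ∪ com)⁺, every sequential execution is consistent.

## 3 Undecidability of Robustness for LKMM

In this section we prove Theorem 1.1. We encode counter machines by three clocks (Section 3.1), implement the clocks by a program (Section 3.2), and relate its witnesses to accepting runs (Section 3.3).

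### 3.1 Counters as Clocks

**Integer counter machines.** A *machine* 𝓜 is a finite automaton whose transitions carry the operations incᵢ, decᵢ and zeroᵢ, for i ∈ {1, 2}. Its two counters range over ℤ and start at 0. A *complete path* is a non-empty path from the initial state to the final state. It is *accepting* if counter i is 0 at every zeroᵢ, and both counters are 0 at the end. The following is a routine consequence of Minsky's construction [11].

**Lemma 3.1.** *It is undecidable whether a machine has an accepting path.*

**Clocks.** We assign to each operation a vector δ = (δ₀, δ₁, δ₂).

| inc₁ | dec₁ | inc₂ | dec₂ | zero₁, zero₂ |
|---|---|---|---|---|
| (3,9,3) | (7,1,7) | (3,3,9) | (7,7,1) | (5,5,5) |

A complete path op₁, …, opₙ defines vectors T(0), …, T(n), starting from T(0) = (0,0,0). We obtain T(k) by adding δ(opₖ) to T(k−1). If opₖ is zeroᵢ, we then *merge* clocks 0 and i, replacing both by their maximum.

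**Lemma 3.2.** *If the path is accepting, then every merge is between equal values, and T(n) = (5n, 5n, 5n). Otherwise, Tᵢ(n) ≥ 5n + 2 for some i.*

### 3.2 The Program

The program P(𝓜) has a controller C, five *workers* U0, U1, U2, V and A, and one more thread B. Its locations are x[W] for each worker W, together with y, z and h. Its values are 0, …, 9, go and ack, and all its accesses are relaxed.

Let cmd(Ui, op) = δᵢ(op) and cmd(V, op) = cmd(A, op) = 5. The expression `b * v` equals v if b = 1, and 0 otherwise.

```
C:   z := 1;  ok[W] := 1 for each worker W
     for each op along a complete path, guessed on the fly:      (one round)
         for each worker W:  x[W] := ok[W] * cmd(W,op)
         for each worker W:  v := x[W];  ok[W] := ok[W] * (v = ack)
         if op is zero_i:    ok[U0] := ok[U0] * ok[Ui];  ok[Ui] := ok[U0]
     all := product of the five registers ok[W]
     x[A] := all * 5;  v := x[A];  all := all * (v = ack)
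     x[V] := all * go

Ui:  v := z;  if v ≠ 1 halt
     loop:  v := x[Ui];  if v ∉ {1,…,9} halt
            repeat v times:  sync
            x[Ui] := ack

V:   v := h;  if v ≠ 1 halt
     loop:  v := x[V]
            if v = go { v := z  (★);  halt }
            if v ≠ 5 halt
            repeat 5 times:  sync
            x[V] := ack

A:   loop:  v := x[A];  if v ≠ 5 halt
            repeat 5 times:  lock;  y := 1;  v := y;  unlock;  if v ≠ ack halt
            x[A] := ack

B:   lock;  h := 1
     loop:  v := y;  unlock;  if v ≠ 1 halt
            lock;  y := ack
```

The program is a message-passing test with a long computation in the middle. The controller writes z and later sends go, and V receives go and then reads z at ★. We call an execution *stale* if ★ occurs and reads 0.

The controller never branches on a value it has read, and it has no fences. Its accesses to different locations are therefore ordered only by the data dependencies shown in the code. It does not wait for acknowledgments. When one is missing, it sends 0 from then on, which stops the worker.

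**Channels.** Each x[W] is a *channel* with *sender* C and *receiver* W. The location y is a channel with sender A and receiver B.

On a channel, the sender alternates writes and reads c₁, d₁, c₂, d₂, …, and the receiver alternates reads and writes p₁, q₁, p₂, q₂, …. A read dₖ *succeeds* if it returns ack. A read pₖ *succeeds* if it returns a non-zero value written by the sender. The code guarantees that qₖ occurs only if pₖ succeeds, and that cₖ is non-zero only if d₁, …, dₖ₋₁ succeed.

**Lemma 3.3.** *In a coherent execution, the following hold on every channel.*

1. *If pₖ succeeds, it reads from cₖ.*
2. *If d₁, …, dₖ succeed, then dₖ reads from qₖ.*

We name the sections of B as X₀, X₂, X₄, … and those of A as X₁, X₃, X₅, …. A complete section consists of a lock, a write, a read and an unlock. By Lemma 3.3, a successful read in Xₘ reads from the write in Xₘ₊₁. Consecutive sections thus overlap, and Xₘ₊₁ is linked to Xₘ.

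### 3.3 Correctness of the Reduction

The channels connect the threads in a tree, and sections are opened faster than grace periods are requested. This leaves the read ★ as the only possible source of weak behavior.

**Lemma 3.4.** *Every coherent execution of P(𝓜) that is not stale is sequential.*

In a stale execution, every exchange between the controller and a worker has succeeded. If there were n rounds, we obtain for each i an RCU cycle

> Tᵢ(n) syncs of U0, U1, U2 → X₁₀ₙ₊₁ → ⋯ → X₁ → X₀ → 5n syncs of V,

which is closed by the stale read. It has 10n + 2 sections, so it is heavy when Tᵢ(n) ≥ 5n + 2.

**Lemma 3.5.** *If P(𝓜) has a consistent stale execution, then 𝓜 has an accepting path.*

For the converse, we let V run during the time interval [0, 5n] and the threads Ui during [5n, 10n]. The sections stretch over both intervals.

**Lemma 3.6.** *If 𝓜 has an accepting path, then P(𝓜) has an LKMM⁺-consistent execution that is not SC-consistent, and in which all threads terminate.*

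*Proof of Theorem 1.1.* If 𝓜 has no accepting path, then every consistent execution of P(𝓜) is sequential, by Lemmas 3.4 and 3.5. Otherwise, Lemma 3.6 gives a witness for both models and both definitions of robustness. We conclude by Lemma 3.1. ∎

The proofs of Lemmas 3.4 and 3.5 do not use ctrl, and removing ctrl-edges preserves consistency. So the theorem holds for any subrelation of ctrl.

## 4 The Pathwidth of LKMM Witnesses

We now turn to Theorem 1.2. This section shows that every non-robust program has a witness that is close to an SC execution. Its results place no restriction on the use of RCU.

**Redirecting reads.** Under load buffering, the last event of every thread may be a write that another thread reads. To delete such a write, we need new sources for its readers. Its mo-predecessor is not always a valid choice, because reading from it may create synchronization that was absent before. We instead give each reader the newest write that the remaining graph already forces it to see.

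**Lemma 4.1.** *Let G be consistent, and let e be a write that is last in its thread and is not read by any CAS. We can delete the events of the instruction that emits e, and give every reader of e a source that is mo-before e, so that the resulting graph, with values disregarded, satisfies the four axioms.*

Redirection changes values. Following Derevenetc and Meyer [6], we choose e so that no test depends on it. By the *last instruction* of a thread we mean the last one that emits events.

**Lemma 4.2.** *Let G be a consistent execution of a program P with at least one non-initial event. There are a last instruction ι of some thread and a consistent execution G′ of P that is obtained from G by deleting the events of ι, redirecting the readers of its write (if any) to mo-earlier writes, and changing values.*

**Borderline witnesses.** Apply Lemma 4.2 to a witness G with the fewest events. Then G′ is not a witness, so it is SC-consistent. Every (po ∪ com)-edge of G that avoids ι is also an edge of G′, since redirection only adds fr-edges. We obtain the following.

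**Corollary 4.3.** *A non-robust program has a witness G for which the graph G′ of Lemma 4.2 is SC-consistent. Every (po ∪ com)-cycle of G contains an event of ι.*

As SC-consistent graphs have bounded pathwidth [1], so does G. We compute the bound in Section 5.3.

## 5 Automata for Recognizing LKMM Witnesses

Here we express consistency of these witnesses by finite automata of polynomial size. We say that a program has *limited RCU* if no sync lies on a cycle of its control-flow graph, or at most one thread has a lock on such a cycle.

### 5.1 Removing the Intersection and the Difference

A *walk* of a derived relation is a sequence of edges that witnesses it according to its definition.

**Lemma 5.1.** *In a coherent execution with acyclic hb, no non-empty walk of prop is closed.*

We may therefore replace prop \ id by the relation defined by the non-empty walks of prop. This leaves hb unchanged on consistent executions, and only enlarges it on the others. The intersection with int is checked by remembering the thread in which the walk starts.

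After this change, link is defined by a nondeterministic finite automaton (NFA) with O(|Tid|) states, whose letters are tests on events and subrelations of po ∪ com.

### 5.2 Bounding the Count

A *gap* of an RCU cycle is a position at which a section is directly followed by a section.

**Lemma 5.2.** *Let P have limited RCU and N instructions. Let G be an execution of P in which every (po ∪ com)-cycle meets a fixed set I of at most two events. Let L be defined by an NFA with s states whose letters are tests and subrelations of po ∪ com, and assume L;po ⊆ L. If G has a heavy RCU cycle over L, then it has one with at most 2N + 2s gaps.*

Heavy cycles with at most g gaps are easy to recognize. An automaton reads a cycle as a sequence of blocks of three kinds: a section followed by a sync, a lone section, and a lone sync. It counts lone sections exactly, and gives up beyond g. It counts lone syncs up to a ceiling of g. It accepts if the second count is at least the first.

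This automaton accepts only heavy cycles, and it accepts a rotation of every heavy cycle with at most g gaps. Its size is polynomial in s and g.

### 5.3 The Complexity of Robustness

We use the setting of [1] as a black box. Its execution graphs have no initial writes and no dependencies, and a successful CAS is one event. Their edges are rf and the immediate-successor relations sb of po and mb of mo. Pathwidth refers to these edges.

A *KAT-NFA* is an NFA whose letters are these three relations, their inverses, and tests on the label of the current event. It *has a closed walk* in a graph if some accepted word leads from an event back to itself.

**Proposition 5.3 ([1]).**

1. *Every SC-consistent graph has pathwidth at most |Tid| + |Loc|.*
2. *Given a program, KAT-NFAs K₁ and K₂, and a number k in unary, one can decide in polynomial space whether the program has an execution graph of pathwidth at most k in which K₂ has a closed walk and K₁ has none.*

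Part 1 is Lemma 3.2 of [1]. Part 2 is what the proof of Theorem 5.4 of [1] establishes, from Lemmas 4.1 and 5.1–5.3 there, whose construction starts from an arbitrary KAT-NFA.

We encode dependencies in the annotations and let the program mark ι. The automaton K₁ finds violations of the axioms, as well as (po ∪ com)-cycles that avoid the mark. The automaton K₂ finds violations of sequentiality. The bound k = |Tid| + |Loc| + 2 suffices. Appendix D gives the details and the lower bound, which proves Theorem 1.2.

## 6 Related Work

**Robustness.** The idea that a smallest violation is one step away from SC goes back to Burckhardt and Musuvathi [15]. Conrado and Pavlogiannis [16] connected it to graph width, and [1] obtained the general PSPACE bound for the KAT models of [9]. Robustness for RDMA is harder but still decidable, being EXPSPACE-complete [17]. The undecidability proof for Relaxed in [1] depends on (po ∪ rf)-cycles, which our witnesses do not have. Our channels resemble the alternating reads and writes of that proof.

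**Dependencies.** The choice of the deleted write in Lemma 4.2 is taken from the work of Derevenetc and Meyer on POWER [6], which is presented without fences. Redirecting a read to the newest write it already sees is similar in spirit to the certification graphs of IMM [10]. Lemma 4.1 carries this out for cumulative fences and RCU cycles.

**Weights and time.** Encoding counters so that a false zero test increases a maximum is familiar from undecidability proofs for weighted automata [12, 13]. Gastin, Mukund and Narayan Kumar [14] used the drift between processes to encode counters in time-constrained message sequence graphs. In those settings a global automaton coordinates the components for free. Here, coordination must pass through shared memory, without linking the clocks and without itself violating robustness.

**RCU.** The counting axiom is due to Alglave, Maranget, McKenney, Parri and Stern [2]. Other work verifies particular RCU implementations, by bounded model checking [18] or in program logics [19]. We are not aware of earlier results on the decidability of robustness against LKMM.

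## 7 Conclusion

Robustness against LKMM is undecidable, and stays so when the model is made prefix-closed and multi-copy atomic. In the core language with hardware-style control dependencies, undecidability requires grace periods in a loop and two threads with critical sections in a loop. Otherwise the problem is PSPACE-complete.

Our reduction uses four threads that request grace periods. The case of one such thread and many readers remains open. So does the extension of Theorem 1.2 to computed addresses, plain accesses, spinlocks and sleepable RCU.

## A Proofs of Section 2

*Proof of Lemma 2.1.* (1) ⇒ (2). Let < witness sequentiality, and regard the start and finish of a sync as its entry and exit. A heavy RCU cycle gives a non-empty cyclic sequence of items, with at least as many syncs as sections, in which each exit is <-before the next entry. Take a shortest such sequence.

If it has no section, it is a cycle of <. Otherwise some sync g is directly followed by a section X. As g finishes before the unlock of X, it starts before the lock of X. If g and X are the only items, this is a contradiction. If not, removing both gives a shorter sequence of the same kind.

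(2) ⇒ (3). Let there be m sections, and put θ = m/(m+1). Consider the difference constraints

- τ(b) ≥ τ⁺(a), for each (po ∪ com)-edge (a, b), and
- τ(lock) ≥ τ(unlock) − θ, for each section.

A simple cycle of constraints uses j sections, with 1 ≤ j ≤ m, because po ∪ com is acyclic. By (2), it passes through at most j − 1 syncs. Its weight is thus at most j − 1 − θj ≤ 0. A system of such constraints without positive cycles has a solution.

(3) ⇒ (1). Place the start of each sync g at τ(g) and its finish at τ(g) + 1. Sort the events by time, breaking ties by a topological order of po ∪ com. The result extends po ∪ com, and no section is long enough to contain a sync. ∎

## B Proofs of Section 3

### B.1 Counters as Clocks

*Proof of Lemma 3.1.* We simulate a two-counter Minsky machine by keeping 2ᵃ3ᵇ in counter 1, where a and b are its counter values. Counter 2 is 0 between simulated steps.

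Consider a loop that subtracts j ≥ 1 from one counter and adds j′ to the other, followed by a zero test of the first. From a value u ≥ 0, the test passes exactly when the loop runs u/j times. Such loops multiply by p ∈ {2, 3}, divide exactly by p, and move a value between the counters.

To test divisibility by p, guess a remainder ρ < p, subtract it, and divide by p. If ρ ≠ 0, restore the value. Only the correct guess passes the tests. When the Minsky machine halts, decrement counter 1 any number of times and enter the final state. ∎

*Proof of Lemma 3.2.* As long as all merges are between equal values, Tᵢ(k) − T₀(k) is six times counter i, and the three clocks sum to 15k. This proves the first claim.

The first false zero test makes the sum exceed 15k, and the excess never decreases. If all tests are true but a final counter is non-zero, the sum is 15n and the clocks differ. In both cases some clock exceeds 5n. All entries of δ are odd, so every Tᵢ(n) has the parity of 5n. ∎

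### B.2 Channels

In a coherent execution, we order the accesses to a channel as follows. List the writes in mo-order, each followed by its readers, with the receiver's read first. Each thread reads a given write at most once, because it writes between any two of its reads. By coherence, this *channel order* < extends poloc ∪ com. Every read reads from the last write before it.

*Proof of Lemma 3.3.* We prove both parts by induction on k. First suppose that d₁, …, dₖ succeed. Then dₖ reads from some qⱼ with cₖ < qⱼ < dₖ. For k > 1, the induction hypothesis gives qₖ₋₁ < dₖ₋₁ < cₖ. So j ≥ k.

For part 1, let pₖ read a non-zero value from cₘ. For k > 1, the read pₖ₋₁ succeeded, so cₖ₋₁ < qₖ₋₁ < pₖ. Hence m ≥ k. If m > k, then d₁, …, dₖ succeeded, and qⱼ < dₖ < cₘ < pₖ for some j ≥ k. This contradicts pₖ < qⱼ.

For part 2, suppose that j > k. Then pₖ and pₖ₊₁ succeeded, and cₖ < qₖ by part 1. The source of pₖ₊₁ is a write of the sender between qₖ and pₖ₊₁, and thus between cₖ and dₖ. There is no such write. ∎

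**Timing the sections.** For θ > 0, the *θ-schedule* places the lock and the write of Xₘ at time mθ, and its read and unlock at time (m+1)θ. Every section then has duration θ.

In a coherent execution, the θ-schedule respects com on y. Indeed, the write of Xₘ₊₂ follows a successful read in Xₘ, which reads from Xₘ₊₁. So mo orders the writes on y by index. A successful read has the same time as its source. A failing read in Xₘ reads from the write of Xₘ, or from the initial write if m = 0. Its fr-edges thus lead to writes of index at least m + 1.

### B.3 Correctness of the Reduction

*Proof of Lemma 3.4.* We show SC-consistency and then apply Lemma 2.1.

*Acyclicity.* Let S contain the initial writes, the first events of C, V and each Ui, and the first two events of B. As the execution is not stale, no edge of po ∪ com enters S from outside. There is no cycle inside S: list the initial writes, then the lock and the reads of 0, then the two writes of 1, and then the reads of 1. The read ★, if present, has no outgoing edge.

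So any cycle lies in the union of the program orders of the seven threads and the six channel orders. Take a shortest cycle in this union. It uses each of these total orders at most once. Indeed, if a → b and a′ → b′ belong to one total order, then so does a → b′ or a′ → b, which shortens the cycle.

The cycle therefore alternates between distinct threads and distinct channels. It does not have length two, as channel orders extend poloc. It thus gives a cycle in the incidence graph of threads and channels. That graph is a tree, a contradiction.

*Timing.* Give S the time 0, and use the 0.9-schedule for the sections. On each channel x[W], assign times as follows.

- The write cₖ has time 9(k−1), and dₖ has time 9k. As an exception, if C leaves its loop after n rounds, its final write to x[V] has time 9(n+1).
- A successful pₖ has the time of cₖ. The syncs that it triggers have times 9(k−1), 9(k−1) + 1, and so on.
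- The write qₖ has the larger of 9k and the time of its predecessor in the channel order.
- A failing pₖ has the time of its predecessor in the channel order.

Finally, ★ has the time of the preceding event of V.

Suppose that the receiver has m successful reads. By Lemma 3.3, after the initial write, the channel order begins with c₁ p₁ q₁ d₁ ⋯ cₘ pₘ. Time does not decrease along this prefix. The remaining accesses of C have non-decreasing times of at least 9m. The only other accesses are qₘ and a failing pₘ₊₁, whose times were defined so as to preserve monotonicity. Hence τ respects com on x[W]. It also does so on y, z and h.

It remains to check po. This is immediate for C and B. A worker runs at most nine syncs after pₖ, which end by time 9k. The five sections that A runs after pₖ have indices from 10k − 9 to 10k − 1, so they lie in the interval [9(k−1), 9k]. Since qₖ has time at least 9k, τ respects po. Every section lasts 0.9, so Lemma 2.1 applies. ∎

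*Proof of Lemma 3.5.* Since V read go, the controller followed a complete path op₁, …, opₙ and ended with all = 1. The outcome of each of its reads is a factor of all. So all these reads succeeded, and all commands were non-zero.

By Lemma 3.3, each x[W] has rfe-edges cₖ → pₖ and qₖ → dₖ for k ≤ n, and x[A] has them also for k = n + 1. In particular, A completed 5(n+1) successful exchanges with B. Moreover, the first reads of V and of each Ui returned 1.

We claim that, for 1 ≤ k ≤ n and each i, there is a sequence of Tᵢ(k) syncs, each linked to the next, such that:

- it begins with the first sync of one of U0, U1, U2; and
- it ends with the last sync of round k of some Uj, where the read dₖ on x[Uj] flows into ok[Ui] at the end of round k.

Consecutive syncs of a thread are linked by po. The sequence for k − 1 and i is linked to the first sync of Ui in round k by

> po; (qₖ₋₁ rfe dₖ₋₁ data cₖ rfe pₖ); po,

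where the first two accesses are on x[Uj] and the last two on x[Ui]. We append the δᵢ(opₖ) syncs of Ui. For k = 1 we start with these syncs. If opₖ merges two clocks, we use the longer of their two sequences for both, since C copies the product of the two registers into both. This proves the claim.

Fix i. We extend the sequence for k = n to an RCU cycle with the following links.

1. From its last sync to the unlock of X₁₀ₙ₊₁, by po; (qₙ rfe dₙ data cₙ₊₁ rfe pₙ₊₁); po. The last two accesses are on x[A].
2. From the lock of Xₘ₊₁ to the unlock of Xₘ, for m = 10n, …, 0, by po;rfe;po on y.
3. From the lock of X₀ to the first sync of V, by po;rfe;po on h.
4. Through the 5n syncs of V, by po.
5. From the last sync of V to the first sync of the sequence, by po;fre;rfe;po. Here fre leads from ★ to the write z := 1, and fre;rfe ⊆ prop.

This cycle has Tᵢ(n) + 5n syncs and 10n + 2 sections. By (rcu), Tᵢ(n) < 5n + 2. As i was arbitrary, the path is accepting by Lemma 3.2. ∎

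*Proof of Lemma 3.6.* Take an accepting path of length n, and let C follow it. Let the first reads of V and of each Ui return 1, and let each channel be accessed in the order c₁ p₁ q₁ d₁ c₂ ⋯. The threads Ui, A and B end by reading their own last write and halting. Let ★ read 0. This defines a coherent execution G in which all threads terminate.

G is not SC-consistent, because of the cycle

> (z := 1) po (write of go) rf (read of go) po ★ fr (z := 1).

Letting ★ read 1 would change only edges at ★ and, by Lemma 3.4, would leave no cycle. So every (po ∪ com)-cycle of G passes through ★. As the only edge leaving ★ is an fr-edge, po ∪ rf is acyclic.

*Timing.* Put θ = 10n/(10n+1) and use the θ-schedule for the sections. The other times are as follows.

| Events | Time |
|---|---|
| initial writes, first read of V | 0 |
| cₖ, pₖ on x[V], for k ≤ n | 5(k−1) |
| qₖ, dₖ on x[V] | 5k |
| ★, the write z := 1, first read of each Ui | 5n |
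| cₖ, pₖ on x[Ui], for k ≤ n | 5n + Tᵢ(k−1) |
| qₖ, dₖ on x[Ui] | 5n + Tᵢ(k) |
| cₖ, pₖ on x[A], for k ≤ n+1 | (10k−9)θ |
| qₖ, dₖ on x[A] | 10kθ |
| write and read of go | 10(n+1)θ |

The syncs after pₖ start at the time of pₖ and follow one another at unit distance. The final reads of Ui and A have the time of their sources.

Let O consist of com, data, and all po-edges outside C, except the edge from the read of go to ★. We check that τ respects O. For com and these po-edges, this follows from the table and the θ-schedule.

The data-edges all lie in C. A read that flows into ok[Ui] by the end of round k has time at most 5n + Tᵢ(k), because only equal clocks are merged (Lemma 3.2). The registers ok[V] and ok[A] depend only on their own channels. The write cₙ₊₁ on x[A] has time (10n+1)θ = 10n. This is at least the time of every earlier read of C, since Tᵢ(n) = 5n. The write of go is no earlier than any read of C.

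*O is acyclic.* A cycle of O would pass through ★. All its events would have time 5n, and none would be a sync. From ★, it would have to go to z := 1, then to the first read of some Ui, and then to p₁ on x[Ui]. But every O-successor of p₁ is a sync or has a later time.

*The axioms.* There is no CAS, so (atomicity) holds. The relations ppo, hb and prop;sf are contained in O⁺. This is because C has no fences and no ctrl-edges, and the omitted edge of V joins two relaxed reads on different locations with no fence between them. Hence (order) holds and ppo ∪ com is acyclic.

A link between items begins and ends at RCU events, so it also lies in O⁺. Along an RCU cycle, time therefore does not decrease on links, grows by 1 on each sync, and drops by θ on each section. So the number of syncs is at most θ times the number of sections. As θ < 1, the cycle is not heavy. ∎

## C Proofs of Section 4

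### C.1 Steps

Let gp = po;[sync];po? and rscs = po;crit⁻¹;po?. The edges of sf, gp and rscs are *barrier edges*, of weights 0, 1 and −1, respectively. A *step* is one of the following:

- an hb-edge, of weight 0; or
- a prop-edge followed by a barrier edge, with the weight of the latter.

Since prop is reflexive, a barrier edge is itself a step. We write a ⇝ b if some non-empty sequence of steps of total weight at least 0 leads from a to b. This relation is transitive.

Cutting a closed sequence of steps at the syncs of its gp-edges and the sections of its rscs-edges gives an RCU cycle over link, and conversely. Hence (order) and (rcu) hold together exactly when ⇝ is irreflexive.

We use three facts. They need only rmw ⊆ fri and rfi;rmw ⊆ moi, which follow from coherence.

- **(F1)** The endpoints of a non-empty walk of vis are related by hb⁺.
- **(F2)** If an access f is po-before r, then a rel-edge or barrier edge that leaves r can be made to leave f, with the same target and weight.
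- **(F3)** Let w vis c, with w outside the thread of c, and let w₀ → f be the last rfe-edge of the walk. Then w cf\* w₀, the read f is in the thread of c, and f hb\* c. In particular, w vis f.

### C.2 Redirecting Reads

*Proof of Lemma 4.1.* Let x be the location of e and D its set of readers. By coherence, D is disjoint from the thread of e.

We work with partial graphs, in which some reads of D are *pending*: they have no source, but they keep their fr-edges to the writes mo-after e. In these graphs we enlarge ppo by

> aux = poloc;[D].

Steps are defined by the same formulas. Facts (F1)–(F3) still hold, since no CAS is redirected.

A step into a pending read is an aux-edge, an acq- or rr-edge, or ends in a barrier edge. Indeed, a non-empty walk of prop can enter a pending read only through sf. This gives one more fact.

- **(F4)** A step into a pending read is an aux-edge, or its target can be changed to any po-later read, keeping the weight.

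*The first partial graph.* Delete the events of the instruction of e, and make all of D pending. We claim that ⇝ is irreflexive. Otherwise, take a closed sequence of steps of non-negative weight, with the fewest steps.

It has no aux-edge r → r′ with r ∈ D. If it did, the preceding step could be sent directly to r′, by (F4) or by transitivity of poloc. Every other aux-edge a → r is an hb-edge of G, because coherence gives a owe e rfe r. So the whole sequence exists in G, a contradiction.

We now resolve the pending reads one by one, in an order that extends po. We maintain that ⇝ is irreflexive, that each new source is mo-before e, and that rfi ⊆ po.

Let H be the current graph, r the next pending read, and t its thread. A write w on x is *forced* if it is initial, or if one of the following holds in H.

- **(a)** w vis f for some access f with f po r and f ⇝ r.
- **(b)** w ⇝ r by a sequence whose first step is a vis-edge followed by a barrier edge.

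Let src(a) be a itself if a is a write, and its source if a is a read. We observe:

- **(F5)** If a poloc r, then src(a) is forced.

Indeed, a is not pending. Condition (a) holds by an aux-edge, with f = src(a) if that write is in t, and with f = a otherwise.

Let w be the mo-last forced write. We make it the source of r, in three stages.

*Stage 1: w is mo-before e.* Otherwise r fr w in H, and w satisfies (a) or (b). If w is in t, then r ppo w, and w ⇝ r by (F1) or (b). If w is outside t, then (a) gives r hb f ⇝ r, while in case (b) we can prepend the fre-edge to the first step. Each case gives r ⇝ r, a contradiction.

The writes on x that are po-after r are mo-after e. So if w is in t, it is po-before r.

*Stage 2: adding the fr-edges.* Let H′ extend H by an fr-edge from r to each write w′ strictly between w and e in mo. No such w′ is forced. By (F5) and the preceding remark, none is in t. So a new edge can occur only as the first edge of a step that leaves r.

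Suppose that H′ has a closed sequence of non-negative weight. Cutting it at its visits to r, we obtain one that starts with a new edge r → w′ and otherwise lies in H. Its first step does not have the form prop followed by a barrier edge, since w′ would satisfy (b). So that step is r fre w′ vis c, with c ≠ r in t, and c ⇝ r in H.

By (F3), some read f of t satisfies w′ vis f and f ⇝ r. It has a source, so f ≠ r. As w′ does not satisfy (a), we have r po f.

The last step of f ⇝ r cannot be sent to f, since ⇝ is irreflexive in H. By (F4), it is an aux-edge a → r. As a ≠ f, we get f ⇝ a. By (F5), src(a) is forced, and so it is mo-before w′. Thus a owe w′ vis f is an hb-edge of H, and f ⇝ f. This is a contradiction, so ⇝ is irreflexive in H′.

*Stage 3: adding the edge w rf r.* If w is initial, every new step starts at w, which no step enters. If w is in t, the only new steps are data;rfi-edges, and each is matched in H′ by a data-edge followed by an aux-edge.

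Otherwise the new edge is an rfe-edge, and w satisfies (a) or (b). We replace every new step by a non-empty sequence of steps of H′ with the same endpoints and at least the same weight. For the rfe-edge itself, use w ⇝ r.

Any other new step contains a walk of prop, from some a to some c, that uses the new edge. We may assume that it does so once. As r does not belong to a CAS, the walk consists of

- a walk of owe?;cf\* from a to w,
- the new edge, and
- a walk of vis from r to c, which is empty or begins with an edge of sf ∪ rel.

In case (b), prepending the first part to w ⇝ r gives a ⇝ r. We continue to c by (F1), and then along the barrier edge of the step, if it has one.

In case (a), suppose first that the step continues beyond r. Its next edge is a rel-edge or a barrier edge, which can leave f instead, by (F2). Replacing w rfe r by w vis f then gives the same step in H′. If the step ends at r, it is an hb-edge with a in t, and a prop f. So a = f or a hb f, and we continue with f ⇝ r.

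This completes the treatment of r.

*The final graph.* Once no read is pending, we drop aux, which preserves irreflexivity of ⇝. Axiom (atomicity) holds because no CAS was redirected.

Coherence is equivalent to requiring that, for each edge a poloc b, src(a) is mo-before or equal to src(b), and strictly before if b is a write. For b ∈ D, this holds by (F5) and the choice of the source. For a ∈ D and b ∉ D, src(a) is mo-before e and src(b) is mo-after e. All other edges are unaffected. ∎

### C.3 Shrinking an Execution

*Proof of Lemma 4.2.* If the last instruction of some thread emits no write, delete its event. This creates no new step. In particular, a deleted unlock is replaced by a virtual one.

Otherwise, every non-empty thread ends in a write. Among these writes, choose one, e, that is maximal for hb⁺. Call a read r *tainted* if e (rf;data)\*;rf r. Then e hb⁺ r, because the first rf-edge is external and data;rf ⊆ hb⁺.

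A tainted read has no outgoing ctrl-edge. Such an edge would extend to the last write of its thread, contradicting the choice of e or the acyclicity of hb. The read of every CAS has a ctrl-edge to the last write of its thread. So no CAS reads from e, and Lemma 4.1 applies.

In the resulting graph, data ∪ rf is acyclic, again because data;rf ⊆ hb⁺. We recompute all values along this relation, keeping the instruction sequence and the nondeterministic choices of each thread.

An untainted read keeps its source, and every read with a data-edge to that source is untainted. By induction, untainted reads keep their values. Only untainted reads flow into tests that precede an event, so all these tests keep their outcomes. The result is therefore an execution of P. ∎

## D Proofs of Section 5

*Proof of Lemma 5.1.* By (F1), a closed non-empty walk must have the form a owe w vis a. Take w₀ and f as in (F3). If f ≠ a, then a hb f hb\* a, which is impossible. So a = f is a read. In particular, no closed non-empty walk starts at a write.

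Now w₀ rf a fr w gives w₀ mo w, and we have w cf\* w₀. If this mo-edge is internal, we obtain an hb-cycle by (F1). If it is external, we obtain a closed non-empty walk of prop at the write w₀. Both are impossible. ∎

*Proof of Lemma 5.2.* Take a heavy RCU cycle with the fewest items. Whenever its items are divided between two RCU cycles, one of the two is heavy. So no such division exists, and in particular no item is repeated.

If no sync lies on a loop, then G has at most N syncs. The cycle then has at most N sections, and so at most N gaps.

Otherwise, all locks on loops belong to one thread t. The other threads have at most N sections in total, which take part in at most 2N gaps. Consider a gap from X to Y, with both sections in t. If X were before Y, the link into the unlock of X would extend by po to the unlock of Y, and we could omit X.

So the unlock of Y is po-before the lock of X. This edge and the link from X to Y form a closed walk of po ∪ com. Hence the run of the NFA on that link visits an event of I.

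If there were more than 2s such gaps, two of them, X → Y and X′ → Y′, would visit the same event in the same state. Exchanging the second halves of the two runs would give links X → Y′ and X′ → Y. These would divide the cycle in two, a contradiction. ∎

*Proof of Theorem 1.2.* Let P have limited RCU.

*Encoding.* For each thread t in turn, we build a program Pₜ in the language of [1], by three changes.

1. A new thread writes 0 to every location, with the annotation init.
2. Each annotation also names its instruction. Each local instruction is preceded by a dummy fence whose annotation names that local instruction.
3. Before any non-local instruction of P, thread t may choose to execute a *marked* copy of it and halt.

An execution graph of Pₜ in which no mo-edge enters an init write represents an execution of P. To obtain it, drop the dummy fences, split each successful CAS, and add the missing initial writes and the virtual unlocks. Every execution of P is represented in this way, and the last instruction of t may be chosen to be marked.

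Each basic relation of the represented execution is defined by a KAT-NFA of polynomial size.

- One bit records which half of a CAS event the automaton is at.
- Remembering a thread or a location handles int, its complement, and poloc.
- For data and ctrl, the automaton follows sb while tracking one register. It keeps the register until it is overwritten, and may move to the target of an assignment that mentions it. It stops at a write, or continues to any event after a test, that uses the register.
- For po;crit⁻¹, it moves forward to a lock, or backward to a lock without starting at or passing an unlock. This also covers virtual unlocks.

*The two automata.* Let s bound the numbers of states of the NFAs for link (Section 5.1) and for (po ∪ com)⁺, and put g = 2N + 2s. Let K₁ have a closed walk for each of the following:

- an mo-edge into an init write, followed by its inverse;
- a violation of (coherence) or (order), or a cycle of fre;moe;rmw⁻¹;
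- a (po ∪ com)-cycle that avoids the marked instruction;
- an RCU cycle over link accepted by the counting automaton of Section 5.2.

Let K₂ have a closed walk for each (po ∪ com)-cycle, and for each RCU cycle over (po ∪ com)⁺ accepted by the counting automaton. To compare against plain SC, omit the latter. Both automata have polynomial size. We apply Proposition 5.3 to each Pₜ, with k = |Tid| + |Loc| + 2.

*Soundness.* Suppose that K₁ has no closed walk in some graph and K₂ has one. The graph represents an execution G of P whose (po ∪ com)-cycles all meet the marked instruction, which has at most two events. By Lemmas 5.1 and 5.2, G is consistent. By Lemma 2.1, it is not sequential.

*Completeness.* If P is not robust, take G, ι and G′ from Corollary 4.3, and represent G with ι marked. Then K₁ has no closed walk, while K₂ has one by Lemmas 2.1 and 5.2.

The representation of G′, including the dummy fences before ι, is SC-consistent when each CAS is left split. By Proposition 5.3, its pathwidth is at most |Tid| + 1 + |Loc|. Merging the two adjacent events of a CAS does not increase pathwidth. Every sb-, rf- and mb-edge of the representation of G that avoids ι is an edge of this graph. Adding ι to every bag thus gives a decomposition of width at most k.

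This proves membership in PSPACE.

*Hardness.* Termination of a single thread with Boolean registers and only local instructions is PSPACE-hard, since it can simulate a Turing machine with a polynomial-size tape. Append x := 1; y := 1 to such a thread, and add a second thread that reads y and then x. All accesses are relaxed.

If the first thread never reaches its writes, every execution is sequential. Otherwise, reading 1 from y and 0 from x gives a consistent execution that is not SC-consistent. So robustness is PSPACE-hard even without RCU. ∎
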